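# A Summarization Dichotomy for Hybrid MKNF Knowledge Bases over Horn or Full-Interface SRI Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver for hybrid MKNF knowledge bases consults the ontology at every node of its search, although the rules may mention only a tiny part of the data. We determine when preprocessing can remove this dependence on the data. The result applies to every fixed TBox in $\mathcal{ALCI}$ with regular role inclusions, provided that the TBox is Horn or that rules may use all data predicates. Exactly one of two cases holds, and it is decidable which.

In the first case, the ontology can be replaced in polynomial time by a summary of size polynomial in the ground rule base alone. The summary preserves unfounded sets, well-founded operators and MKNF models.

In the second case, the ontology simulates every monotone Boolean formula with data of linear size. Model-preserving simplification then needs $\Omega(2^k/\sqrt k)$ bits for some knowledge bases with $O(k)$ rules. Under the Strong Exponential Time Hypothesis, checking one candidate model takes almost linear time in the data after any polynomial preprocessing.

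**Keywords:** Hybrid MKNF, Constraint propagation, Simplification, Dichotomy, Few subpowers.

## 1 Introduction

Hybrid MKNF knowledge bases (Motik and Rosati 2010) let nonmonotonic rules and a description logic ontology draw on each other's conclusions. Ji, Liu and You (2017) proposed an architecture for computing their models that resembles the one used in answer set programming. A grounder first simplifies the knowledge base by a well-founded operator. A DPLL search follows, with a stronger operator as its propagator. The approach has since been extended to disjunctive rules (Killen and You 2021) and to conflict-driven search (Kinahan et al. 2024).

There is a basic difference from answer set programming. Once an ordinary program has been grounded and simplified, the solver sees only the residual rules. In the hybrid setting, simplification shrinks the rules but leaves the ontology, with all its data, in place. Every propagation step returns to it.

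The question is whether a better grounder could avoid this. We would like to process the data once, and then search at a cost that depends only on the remaining rules. Tractability of the ontology does not decide the matter. We will see that this is impossible for a single $\mathcal{EL}$ axiom, yet possible for an ontology that cannot be rewritten into Datalog. The answer also depends on which predicates the rules may use.

We settle the question for each fixed TBox in $\mathcal{SRI}$, by which we mean $\mathcal{ALCI}$ with regular role inclusions. For Horn TBoxes, the rules may be restricted to any chosen set of data predicates. For other TBoxes, we require that they may use all data predicates. Under these assumptions, our contributions are as follows.

- We prove a decidable dichotomy. Either all entailments among $k$ assertions have an efficiently computable summary of size $k^{O(1)}$, or the ontology can compute every monotone formula, with single assertions as its inputs.
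- In the first case, the ontology calls of a propagator take time independent of the data. The knowledge base also compiles into an ordinary normal program of size polynomial in its rule base.
- In the second case, model-preserving simplification needs exponentially many bits in the number of rules. Under standard hypotheses, we also exclude polynomial compression of model existence and polynomial savings in the data when checking a candidate model.

The proof uses two theorems from the algebraic theory of constraint satisfaction, due to Idziak et al. (2010) and Barto (2018). They concern settings in which any constraint may be added, whereas a rule base can add only certain assertions. For Horn TBoxes we bridge this gap with a *reduced template*, which records how the rules can change what the data already imply.

Section 3 presents the dichotomy, and Sections 4 and 5 apply it to propagation and simplification. Related work and conclusions follow. All proofs are in Appendix A.

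## 2 Preliminaries

### 2.1 Hybrid MKNF knowledge bases

A normal hybrid MKNF knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ has an ontology $\mathcal O$ and a finite set $\mathcal P$ of ground rules

$$\mathbf K a\leftarrow \mathbf K b_1,\dots,\mathbf K b_m,\ \mathbf{not}\,c_1,\dots,\mathbf{not}\,c_n .$$

We identify $\mathbf K a$ with $a$, and write $\mathsf{KA}(\mathcal K)$ for the set of atoms in $\mathcal P$. An *entailment test* asks whether $\mathcal O\cup S\models q$, where $S\subseteq\mathsf{KA}(\mathcal K)$ and $q\in\mathsf{KA}(\mathcal K)\cup\{\bot\}$.

For $M\subseteq\mathsf{KA}(\mathcal K)$, let $\Gamma(M)$ be the least $X\subseteq\mathsf{KA}(\mathcal K)$ that contains

- every atom of $\mathsf{KA}(\mathcal K)$ entailed by $\mathcal O\cup X$, and
- the head of every rule whose positive body lies in $X$ and whose negative body avoids $M$.

We call $M$ a *model set* if $\mathcal O\cup M$ is consistent and $M=\Gamma(M)$. Model sets correspond bijectively to MKNF models (Motik and Rosati 2010).

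Model sets depend on $\mathcal O$ only through entailment tests. So do the alternating fixpoint of Knorr et al. (2011), and the unfounded sets and the operators $W_{\mathcal K}$ and $E_{\mathcal K}$ of Ji et al. (2017).

### 2.2 Ontologies and schemas

A role is a role name or its inverse. Concepts are built from concept names, $\top$ and $\bot$ using $\neg$, $\sqcap$ and $\exists r$. A TBox $\mathcal T$ is a finite set of concept inclusions and role inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$ with $n\ge1$. We take the role inclusions to be closed under inversion.

Let $L(r)$ be the set of words obtained from $r$ by repeatedly replacing the right side of a role inclusion by its left side. We assume that each $L(r)$ is regular and given by an automaton. This covers role hierarchies, transitivity and the role chains of $\mathcal{SROIQ}$ (Horrocks et al. 2006). A TBox is *Horn* if it does not use $\neg$.

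An ABox is a finite set of assertions $A(a)$ and $r(a,b)$, where $A$ and $r$ are names. A *schema* $(\mathcal T,\Sigma,\Sigma_0)$ consists of a TBox, a finite set $\Sigma$ of data predicates, and an *interface* $\Sigma_0\subseteq\Sigma$. It is *full* if $\Sigma_0=\Sigma$, and *Horn* if $\mathcal T$ is Horn. In either case $\mathcal T$ may use predicates outside $\Sigma$.

The knowledge bases of a schema have the form $(\mathcal T\cup\mathcal A,\mathcal P)$, where $\mathcal A$ is a $\Sigma$-ABox. Each atom of $\mathcal P$ is a $\Sigma_0$-assertion or is *auxiliary*, meaning that its predicate occurs in neither $\mathcal T$ nor $\Sigma$. The schema is fixed in all complexity bounds.

### 2.3 Constraint satisfaction

An instance over a finite relational structure $\mathbb B$ is a set of constraints on variables. Its solutions are its homomorphisms to $\mathbb B$. The structure is a *core* if all its endomorphisms are automorphisms. Every finite structure retracts onto an induced core.

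A *polymorphism* is a homomorphism $t:\mathbb B^n\to\mathbb B$. It is *idempotent* if $t(b,\dots,b)=b$. An *edge polymorphism* is a polymorphism $e$ of arity at least three such that

$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$

and such that $e$ returns $x$ when one argument after the third is $y$ and all others are $x$.

We use three published results.

**(F1)** (Idziak et al. 2010.) Suppose that $\mathbb B$ has an edge polymorphism. There are a constant $\ell$ and a set of *minority pairs* of elements with the following property. Call $R'\subseteq R\subseteq B^n$ a *representation* of the invariant relation $R$ if the two have the same projections onto fewer than $\ell$ coordinates and witness the same triples $(i,a,b)$ with $(a,b)$ a minority pair. A witness is a pair of tuples that agree before coordinate $i$ and have values $a,b$ at $i$. Representations of size $n^{O(1)}$ exist. One can be computed for $B^n$, and updated when a constraint is added, in time $n^{O(1)}$.

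**(F2)** (Barto 2018.) If the polymorphism algebra of a finite structure with finitely many relations generates a congruence modular variety, then the structure has an edge polymorphism.

**(F3)** (Gumm 1983.) A variety is congruence modular if and only if its algebras satisfy the *shifting property*: for congruences $\lambda,\mu,\delta$ with $\lambda\cap\mu\subseteq\delta$,

$$a\,\lambda\,b,\quad c\,\lambda\,d,\quad a\,\mu\,c,\quad b\,\mu\,d,\quad c\,\delta\,d\qquad\text{imply}\qquad a\,\delta\,b .$$

## 3 Summarizable and Universal Schemas

We first define the two kinds of schema and state the dichotomy. We then introduce the structures that tell them apart.

### 3.1 The dichotomy

A *goal* is $\bot$ or a $\Sigma_0$-assertion.

**Definition 3.1.** A schema is *summarizable* if a polynomial-time algorithm maps each $\Sigma$-ABox $\mathcal A$ and each set $X$ of $k$ $\Sigma_0$-assertions to a string of length $k^{O(1)}$, from which

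$$\mathcal T\cup\mathcal A\cup S\models q$$

can be decided in time $k^{O(1)}$ for all $S\subseteq X$ and $q\in X\cup\{\bot\}$. Members of $X$ are referred to by their indices.

A *monotone formula* $\varphi$ is built from variables $z_1,\dots,z_k$ using $\wedge$ and $\vee$. We write $\varphi(I)$ for its value when exactly the variables with indices in $I$ are true.

**Definition 3.2.** A schema is *universal* if there are a goal $q$ and distinct $\Sigma_0$-assertions $\alpha_1,\alpha_2,\dots$, all different from $q$, with the following property. From a monotone formula $\varphi$ over $z_1,\dots,z_k$, one can compute in polynomial time a $\Sigma$-ABox $\mathcal A_\varphi$ with $O(|\varphi|+k)$ assertions such that, for every $I\subseteq\{1,\dots,k\}$, the theory

$$\mathcal T\cup\mathcal A_\varphi\cup\{\alpha_i\mid i\in I\}$$

- entails $q$ if $\varphi(I)$ is true, and
- entails neither $q$ nor any $\alpha_j$ with $j\le k$ and $j\notin I$ if $\varphi(I)$ is false.

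Informally, the data of a summarizable schema can tell the rules only polynomially much. The data of a universal schema can impose an arbitrary monotone condition on them.

**Theorem 3.1.** *Every schema that is full or Horn is either summarizable or universal, and not both. Given such a schema, it is decidable which case holds.*

**Example 1.** Let $\mathcal T_1=\{\exists r.A\sqcap\exists s.B\sqsubseteq A\}$ and $\Sigma=\{A,B,r,s\}$. The concept $A$ travels backwards along $r$ through *enabled* individuals, those with an $s$-successor in $B$.

With interface $\{A,r,s\}$, the rules cannot enable an individual that they do not mention. It suffices to store local information about the mentioned individuals, together with reachability among them and to asserted instances of $A$ through enabled unmentioned individuals. The schema is summarizable.

With interface $\{A,B\}$, one assertion $B(c)$ can enable arbitrarily many unmentioned individuals. Paths in series compute conjunctions, and paths in parallel compute disjunctions. The schema is universal.

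**Example 2.** Let $\mathcal T_2$ say that every element belongs to an even number of the concepts $X_1,X_2,X_3$. Let it also say that an $e_{ij}$-edge forces $X_i$ at its source to agree with $X_j$ at its target, and that an $n$-edge forces its ends to disagree on $X_1$. Take these roles as both $\Sigma$ and $\Sigma_0$.

An ABox is a system of linear equations modulo two, and Gaussian elimination yields a summary. Solvability of such systems cannot be tested in Datalog (Feder and Vardi 1998).

### 3.2 Templates

Fix a goal $q$. Its individuals are *parameters*, and all other individuals are *ordinary*. We view an ABox as a relational structure on its ordinary individuals. The relation symbols are the predicates of $\Sigma$ with some positions filled by parameters, so they have arity zero, one or two. Thus $\mathcal A\to\mathcal B$ means that some map between ordinary individuals, extended by the identity on parameters, preserves all assertions.

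**Proposition 3.1.** *For each goal $q$ one can compute a finite set of such structures, called its templates, with the following properties.*

1. *$\mathcal T\cup\mathcal A\not\models q$ if and only if $\mathcal A\to\mathcal B$ for some template $\mathcal B$.*
2. *Each template is a nonempty finite core, and no template maps to another.*
3. *Each template consists of exactly those $\Sigma$-assertions over its individuals and the parameters that hold in some model $\mathfrak M$ of $\mathcal T$ falsifying $q$.*

Up to renaming, there are only finitely many goals.

### 3.3 Switching networks

Let $\mathbb B$ be a finite core. Let $\Omega$ be its set of binary idempotent polymorphisms, and let $x,y\in\Omega$ be the projections. Idempotent polymorphisms act on $\Omega$ pointwise. Define $\rho_0\subseteq\Omega^3$ to consist of the triples

$$\bigl(t(x,x,y,y,y,y),\ t(x,y,x,y,x,y),\ t(x,y,x,y,y,x)\bigr),$$

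where $t$ ranges over the six-ary idempotent polymorphisms. Put $\gamma_f=\{(g,h)\mid(f,g,h)\in\rho_0\}$. We call $\mathbb B$ *modular* if $(x,y)$ belongs to the transitive closure of $\gamma_x$. This is a finite test.

Let $J$ be the set of ordered pairs of distinct elements of $\mathbb B$. A *port* is a family of variables indexed by $J$. An assignment to a port is read as a binary idempotent operation. An *anchor* is a copy of $\mathbb B$ within an instance, and a solution is *normal* if it is the identity on the anchor.

**Proposition 3.2.** *Let $\mathbb B$ be a finite core with finitely many relations.*

1. *If $\mathbb B$ is modular, it has an edge polymorphism.*
2. *Otherwise there is a set $\Omega_{\rm on}\subseteq\Omega$ containing $x$ but not $y$ with the following property. From a monotone formula $\varphi$ over $k$ variables, one can compute in polynomial time an instance $N_\varphi$ with $O(|\varphi|+k)$ constraints, an anchor, and disjoint ports $p_1,\dots,p_k$. Port values $f_1,\dots,f_k$ extend to a normal solution if and only if they all belong to $\Omega$ and $\varphi(\{i\mid f_i\in\Omega_{\rm on}\})$ is false.*

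In a full schema, a single assertion can be made to force a port into $\Omega_{\rm on}$. Example 1 shows that this fails for smaller interfaces, so we need a different structure for them.

### 3.4 Reduced templates

Let the schema be Horn. Let $\mathcal B$ be a template with domain $B$, obtained from the model $\mathfrak M$.

The *power interpretation* $\mathfrak M^+$ has the nonempty subsets of $\mathfrak M$ as elements. Parameters denote singletons. A concept name holds at a set if it holds at all its members. A role holds between $D$ and $D'$ if every member of $D$ has a successor in $D'$ and every member of $D'$ has a predecessor in $D$.

Let $\mathcal B^+$ be the structure induced on the nonempty subsets of $B$, and write $R^+$ for its relations.

A *tree* is a rooted instance over $\mathcal B$ with unary and binary constraints, whose binary constraints form an oriented tree. Some constraints with predicates in $\Sigma_0$ may be marked *optional*. The others are *fixed*. The *pair* of the tree is $(D,E)$, where $D$ is the set of root values in solutions of the fixed constraints, and $E$ is the set of root values in solutions of all constraints. A pair is *attainable* if it is the pair of a tree and $E\neq\emptyset$.

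Intuitively, $D$ describes what the data leave open about an individual, and $E$ describes what remains open after some rules have fired.

**Proposition 3.3.** *For a template $\mathcal B$ of a Horn schema, the following hold.*

1. *$\mathfrak M^+$ is a model of $\mathcal T$ falsifying $q$, and $\mathcal B^+\to\mathcal B$.*
2. *If $\mathcal A\to\mathcal B$, there is a pointwise greatest homomorphism $g_{\mathcal A}:\mathcal A\to\mathcal B^+$, computable in polynomial time. We give it the value $B$ outside $\mathcal A$.*
3. *If $S$ is a $\Sigma_0$-ABox and $\mathcal A\cup S\to\mathcal B$, then $(g_{\mathcal A}(v),g_{\mathcal A\cup S}(v))$ is attainable for every ordinary $v$.*
4. *The set of attainable pairs is computable.*

**Definition 3.3.** The structure $\mathcal B^\natural$ has the attainable pairs as its domain. The *sort* of $(D,E)$ is $D$, and each sort is a unary relation.

Let $R$ be a relation of $\mathcal B$ of arity $n\in\{1,2\}$, and let $D_1,\dots,D_n$ be sorts. If the predicate of $R$ is in $\Sigma_0$, or if $(D_1,\dots,D_n)\in R^+$, then $\mathcal B^\natural$ also has the relation

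$$\{((D_1,E_1),\dots,(D_n,E_n))\mid(E_1,\dots,E_n)\in R^+\}.$$

The core of $\mathcal B^\natural$ is a *reduced template*.

The *test structures* of a full schema are the templates of its goals. Those of a Horn schema are the reduced templates. If a schema is both full and Horn, either family may be used.

**Theorem 3.2.** *Let a schema be full or Horn. If all its test structures have edge polymorphisms, it is summarizable. If some test structure is not modular, it is universal.*

By Proposition 3.2(1), these two cases are exhaustive.

## 4 The Cost of Propagation

At a leaf of its search, a solver must decide whether a set of atoms is a model set. A propagator that settles every total partition solves this problem as well.

We use the Strong Exponential Time Hypothesis, SETH (Impagliazzo and Paturi 2001). It says that there is no $\varepsilon>0$ such that, for every $d$, satisfiability of $d$-CNF formulas with $n$ variables is decidable in time $O(2^{(1-\varepsilon)n})$.

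**Theorem 4.1.** *Let a schema be full or Horn.*

1. *If it is summarizable, then after polynomial preprocessing every entailment test and every model-set check takes time $|\mathcal P|^{O(1)}$.*
2. *Otherwise, assuming SETH, no polynomial preprocessing permits model-set checks in time $|\mathcal A|^{1-\varepsilon}|\mathcal P|^{O(1)}$, for any $\varepsilon>0$.*

In the first case, any propagator defined through entailment tests returns the same answers when it is run on the summary. This removes the data from its cost. It does not remove the difficulty of computing greatest unfounded sets, which is coNP-hard in general (Killen and You 2021).

## 5 The Limits of Simplification

The simplification of Ji et al. moves true atoms into the ontology and removes decided atoms from the rules. The next theorem says when the ontology can be made small too. Its lower bounds apply whatever language is used for the output.

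**Theorem 5.1.** *Let a schema be full or Horn.*

1. *If it is summarizable, each of its knowledge bases can be transformed in polynomial time into a normal logic program of size $|\mathcal P|^{O(1)}$. Restriction to $\mathsf{KA}(\mathcal K)$ is a bijection from the stable models of this program to the model sets.*
2. *Otherwise, for each $k\ge2$ there is a rule base with at most $2k+1$ rules for which every encoding that determines the model sets needs, on some ABox, at least $\binom{k}{\lfloor k/2\rfloor}-1$ bits.*
3. *In the latter case, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time reduction maps MKNF model existence to instances of size $|\mathcal P|^{O(1)}$ of any problem.*

The rule base in part 2 has $2^k$ candidate models. Storing one bit per candidate is therefore optimal up to a factor $O(\sqrt k)$.

**Example 1 (Continued).** If the rules use only $A$, $r$ and $s$ among the data predicates, a grounder can eliminate the ontology with output polynomial in the rules. If they may use $A$ and $B$, no grounder can do so, even with unlimited time.

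## 6 Related Work and Discussion

**Solving and preprocessing**

Hybrid knowledge bases have been translated into rules (Ivanov et al. 2013) and into programs with ontology calls (Eiter and Šimkus 2015). These translations retain the data or access to it. The solvers of Killen and You (2021) and Kinahan et al. (2024) use the ontology through entailment tests, so they can use a summary directly.

Gaspers and Szeider (2014) prove limits on preprocessing for several reasoning problems. Assadi et al. (2016) study small sketches for database queries under hypothetical scenarios. Our question is similar in spirit, but we classify individual ontologies and interfaces.

**Ontologies and universal algebra**

Proposition 3.1 is a form of the correspondence between ontology-mediated queries and constraint satisfaction (Bienvenu et al. 2014). Absorbing parameters into relation symbols is also a known device (see Feier et al. 2019). The power structure and its connection with arc consistency are due to Feder and Vardi (1998).

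Berman et al. (2010) proved that edge polymorphisms separate algebras with singly exponentially many subpowers from those with doubly exponentially many. This is the closest earlier dichotomy, and our result for full schemas builds on the same boundary.

Proposition 3.2 adapts known descriptions of non-modularity (Dent et al. 2012; Bova et al. 2013; Opršal 2018). Chen and Valeriote (2019) combined such descriptions with Barto's theorem to classify learnability.

The additional steps here are the control of a network by single assertions, which gives the almost tight bound of Theorem 5.1, and the reduced template. Restricted interfaces cannot be classified by the subpowers of the original templates. In Example 1, the goal $A(a)$ has the same templates under both interfaces.

Our summaries are data structures. Asking for a small ABox over the original TBox instead leads to the short definitions studied by Bulín and Kompatscher (2023).

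## 7 Conclusion and Future Work

For $\mathcal{SRI}$ schemas that are Horn or full, we have determined when a hybrid MKNF solver can dispense with the data after preprocessing. Either a summary polynomial in the rule base suffices, or the ontology can encode arbitrary monotone formulas. A finite test distinguishes the two cases.

The classification does not cover non-Horn TBoxes with restricted interfaces, nominals or number restrictions. The degree of the polynomial bounds depends on the schema. Determining that degree for ontologies used in practice would be a first step towards an implementation.

## Appendix A Proofs

### Proposition 3.1

*Proof.* We first show that every model $\mathfrak M$ of $\mathcal T$ falsifying $q$ maps to such a model of computably bounded size, preserving $\Sigma$-assertions.

Let $\Phi$ contain the subconcepts of $\mathcal T$ and the concept names of $\Sigma$. If $q=r(a,b)$, also include $Z$ and $\exists r.Z$, where the fresh name $Z$ holds only at $b$. For $\exists r.C\in\Phi$ and each of the finitely many left quotients $L$ of $L(r)$, let $\langle L\rangle C$ be the set of elements with an $L$-labelled path to $C$.

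Identify elements that agree on $\Phi$ and on all these sets. Interpret concept names by their images. Let $r$ hold between two classes if they are joined by a path of images of edges whose label is in $L(r)$. All role inclusions then hold.

We claim that $d$ and its class $[d]$ satisfy the same concepts of $\Phi$. Only one direction of the induction step for $\exists r.C$ needs an argument. Suppose that a path labelled $s_1\cdots s_n\in L(r)$ leads from $[d]$ to a class in $C$. By backward induction on $i$, the class reached after $i$ steps lies in $\langle(s_1\cdots s_i)^{-1}L(r)\rangle C$. Hence $d\in\langle L(r)\rangle C$. Since $\mathfrak M$ satisfies the role inclusions, $d$ satisfies $\exists r.C$.

The quotient is therefore a model of $\mathcal T$ falsifying $q$.

Now enumerate all such models within the size bound. From each, form the structure of all true $\Sigma$-assertions over the parameters and its elements, treating the elements as ordinary individuals. This family satisfies (1) and (3). Replace each member by an induced core, and delete members that map to another until none is left to delete. These steps preserve (1) and (3), and establish (2). ∎

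### Proposition 3.2

*Proof.* (1) Modularity gives idempotent polymorphisms $t_1,\dots,t_n$ and $u_1,\dots,u_{n+1}\in\Omega$ such that $u_1=x$, $u_{n+1}=y$ and

$$t_i(x,x,y,y,y,y)=x,\qquad t_i(x,y,x,y,x,y)=u_i,\qquad t_i(x,y,x,y,y,x)=u_{i+1}.$$

These identities hold throughout the variety generated by the algebra of idempotent polymorphisms. Take congruences and elements as in (F3), and put

$$w=t_i(a,b,c,d,c,d),\qquad w'=t_i(a,b,c,d,d,c).$$

Then $w\,\delta\,w'$. Modulo $\lambda$, we have $w\equiv t_i(a,a,c,c,c,c)=a\equiv u_i(a,b)$. Modulo $\mu$, we have $w\equiv t_i(a,b,a,b,a,b)=u_i(a,b)$. Thus $w\,\delta\,u_i(a,b)$. In the same way, $w'\,\delta\,u_{i+1}(a,b)$.

Chaining over $i$ gives $a\,\delta\,b$, so the variety is congruence modular. Apply (F2) to $\mathbb B$ expanded by all singleton relations.

(2) *A switch relation.* The relation $\rho_0$ is invariant under idempotent polymorphisms. It contains every $(f,g,g)$, as witnessed by $t(v_1,\dots,v_6)=f(g(v_1,v_2),g(v_3,v_4))$. Exchanging the last two arguments of $t$ shows that each $\gamma_f$ is symmetric. By idempotence, each $\gamma_f$ is invariant. Its transitive closure is therefore a congruence of $\Omega$.

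Since $\mathbb B$ is not modular, we can choose a congruence $\eta\supseteq\gamma_x$ that is maximal among those omitting $(x,y)$. A congruence containing $(x,y)$ is total, since it relates every $g=g(x,y)$ to $g(x,x)=x$. Hence the congruence

$$\eta_f=(\gamma_f\circ\eta)^{|\Omega|}$$

is either $\eta$ or total. Let $\Omega_{\rm on}=\{f\mid\eta_f=\eta\}$. It contains $x$. It omits $y$, because $(y,x,y)\in\rho_0$.

The relation

$$\rho=\{(f,g,h)\mid(g,h)\in\eta_f\}=\{(f,g,h)\in\Omega^3\mid f\notin\Omega_{\rm on}\text{ or }g\,\eta\,h\}$$

is defined from $\rho_0$ and $\eta$ by conjunction and existential quantification, so it is invariant.

*A gate.* Regard the power structure $\mathbb B^\rho$ as an instance, with its constant tuples as the anchor. For $j\in J$, take the three elements

$$(f(j))_{(f,g,h)\in\rho},\qquad(g(j))_{(f,g,h)\in\rho},\qquad(h(j))_{(f,g,h)\in\rho}.$$

Any two components of $\rho$ range over all of $\Omega^2$, and in particular over $\{x,y\}^2$. These $3|J|$ elements are therefore distinct and nonconstant, and they form three ports.

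The normal solutions of this instance are the idempotent polymorphisms of arity $|\rho|$. By invariance, their port values form a triple in $\rho$. The projections give all triples in $\rho$.

*A network.* Turn $\varphi$ into an undirected graph with a source and a sink. A variable $z_i$ becomes an edge labelled $i$, conjunction becomes series composition, and disjunction becomes parallel composition. Add one isolated edge for each label, so that all labels occur. The edges with labels in $I$ connect source and sink exactly when $\varphi(I)$ is true.

Create an anchor, a port $p_i$ for each label, and a port for each vertex. For an edge labelled $i$, insert a fresh gate on $p_i$ and the ports of its two ends, sharing the anchor. Finally, identify the $j$-th variable of the source with the anchor element $x(j)$, and that of the sink with $y(j)$. This is $N_\varphi$.

In a normal solution, all port values are in $\Omega$. Given such values $f_i$, put $I=\{i\mid f_i\in\Omega_{\rm on}\}$. If $\varphi(I)$ is true, a normal solution would give $x\,\eta\,y$, which is false. If $\varphi(I)$ is false, assign $x$ to the vertices reachable from the source through labels in $I$, and $y$ to all others. Every gate then receives a triple in $\rho$. ∎

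### Proposition 3.3

*Proof.* (1) A concept without $\neg$ holds at a set $D$ if and only if it holds at every member of $D$. This follows by induction. For the existential step, if every member of $D$ has an $r$-successor in $C$, choose one for each member. The set of chosen elements is an $r$-successor of $D$ in $C$. The converse is immediate.

Thus the concept inclusions hold in $\mathfrak M^+$. A path of sets can be followed forwards from any member of its first set, and backwards from any member of its last set. So the role inclusions hold too. The goal remains false, since parameters denote singletons.

It follows that $\mathcal B^+$ maps to a template. It contains a copy of $\mathcal B$ on the singletons, so that template is $\mathcal B$.

(2) Let $V_0(v)$ be the set of values satisfying the unary constraints on $v$. Let $V_{n+1}(v)$ consist of those values in $V_0(v)$ that have a partner in $V_n(w)$ for each occurrence of $v$ in a binary constraint with other argument $w$.

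These sets decrease and stabilize after polynomially many rounds. By induction, they contain the values of every homomorphism to $\mathcal B^+$, so they are nonempty. Their limit is a homomorphism to $\mathcal B^+$, and hence is the greatest one.

(3) The set $V_n(v)$ is the set of root values of the tree of walks of length at most $n$ from $v$. Form this tree for $\mathcal A\cup S$, and mark the copies of assertions in $S\setminus\mathcal A$ optional. The root component of its fixed part is the corresponding tree for $\mathcal A$. All other components are satisfiable. For large $n$, its pair is $(g_{\mathcal A}(v),g_{\mathcal A\cup S}(v))$.

(4) Trees are built from one vertex by adding a unary constraint at the root, adding an edge to a new root, and identifying roots. For satisfiable trees, the resulting pair is determined by the pairs of the parts. Close $\{(B,B)\}$ under these finitely many operations, keeping only pairs with nonempty second component. ∎

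### Realizing instances of a reduced template

Fix a template $\mathcal B$ of a Horn schema. For each attainable pair $e=(D,E)$, choose a tree $\tau_e$ with that pair. We will use the following observation.

**(∗)** The root values of homomorphisms $\tau_e\to\mathcal B^+$ are exactly the nonempty subsets of $E$. For the fixed part of $\tau_e$, they are exactly the nonempty subsets of $D$.

Indeed, any member of the root set extends to a solution in $\mathcal B$ by choosing partners along the tree. Conversely, a pointwise union of solutions in $\mathcal B$ is a solution in $\mathcal B^+$.

An instance $\mathcal C$ over $\mathcal B^\natural$ is *sorted* if each variable $v$ has one sort constraint $D(v)$ and all other constraints agree with these sorts. Define an ABox $\mathcal C^*$ as follows. Replace each constraint other than a sort constraint by its underlying assertion. At each variable $v$, attach a fresh copy of the fixed part of a chosen tree whose pair has sort $D(v)$.

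**Lemma A.1.** *A sorted instance $\mathcal C$ has a solution if and only if $\mathcal C^*\to\mathcal B$. The second components of any solution extend to a homomorphism $\mathcal C^*\to\mathcal B^+$. If solutions exist, one has pointwise greatest second components.*

*Proof.* The second components of a solution satisfy the underlying assertions in $\mathcal B^+$. They extend over the attached trees by (∗). Hence $\mathcal C^*\to\mathcal B^+\to\mathcal B$.

Conversely, suppose that $\mathcal C^*\to\mathcal B$. Let $\mathcal A$ consist of the attached trees and all assertions with predicates outside $\Sigma_0$. By Definition 3.3 and (∗), the map $v\mapsto D(v)$ extends to a homomorphism $\mathcal A\to\mathcal B^+$. By (∗), no larger value is possible at any $v$. Thus $g_{\mathcal A}(v)=D(v)$.

Proposition 3.3(3) now shows that $v\mapsto(D(v),g_{\mathcal C^*}(v))$ is a solution. By the first paragraph, it is the greatest one. ∎

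Sort the vertices of $\tau_e$ by the greatest homomorphism of its fixed part to $\mathcal B^+$. This makes $\tau_e$ a sorted instance whose root has sort $D$.

**Lemma A.2.** *Let $e=(D,E)$ be attainable.*

1. *The sorted instance $\tau_e$ has a solution with root value $e$. In every solution, the second component at the root is contained in $E$.*
2. *For every attainable $e'=(D,E')$, its fixed part has a solution with root value $e'$.*

*Proof.* For (1), pair the greatest homomorphism of the fixed part with that of the whole tree. Use Proposition 3.3(3) and (∗).

For (2), attach $\tau_{e'}$ at the root of the fixed part of $\tau_e$, and take the same pair of homomorphisms. Both fixed parts allow the root value $D$, so the sorts are unchanged. By (∗), the root receives $(D,E')$. Restrict this solution to $\tau_e$. ∎

If $e$ and $e'$ belong to the reduced template, composing with the retraction gives these solutions within the reduced template.

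### Theorem 3.2

*Proof.* **Summaries.** Suppose that all test structures have edge polymorphisms. Given $\mathcal A$ and $X$, treat each goal $q\in X\cup\{\bot\}$ and each of its templates $\mathcal B$ separately. Call the ordinary individuals of $X$ *terminals*. There are at most $2k$ of them.

Discard $\mathcal B$ if it falsifies a nullary assertion of $\mathcal A$. Nullary assertions in a set $S\subseteq X$ are checked directly when $S$ is given, so we ignore them below.

In the full case, regard $\mathcal A$ as an instance over $\mathcal B$.

In the Horn case, run the procedure of Proposition 3.3(2). If some set becomes empty, then $\mathcal A\not\to\mathcal B$, and we discard $\mathcal B$. Otherwise sort every individual $v$ by $g_{\mathcal A}(v)$. Each assertion of $\mathcal A\cup X$ then gives a constraint over $\mathcal B^\natural$. For $S\subseteq X$, the sorted instance $\mathcal A\cup S$ is satisfiable exactly when $\mathcal A\cup S\to\mathcal B$. One direction is Proposition 3.3(3), and the other follows from $\mathcal B^+\to\mathcal B$. We may pass to the reduced template without changing satisfiability.

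In both cases, order the variables with the terminals first, and use (F1) to compute a representation of the solution set of $\mathcal A$. Truncate its tuples to the terminals. By the definition in (F1), the result represents the projection onto the terminals. Keeping one witness for each required projection tuple and each triple leaves $k^{O(1)}$ tuples.

Store these representations and the constraints corresponding to $X$. Given $S$, add its constraints by (F1) and test for emptiness. By Proposition 3.1(1), $q$ is entailed exactly when no template has a remaining solution. The space and query time are $k^{O(1)}$.

**Universality for full schemas.** Let $\mathcal B$ be a template of $q$ that is not modular. Apply Proposition 3.2(2), and read its instances as ABoxes.

For an anchor element $b$ and a variable $v$ outside the anchor, the *pins of $v$ to $b$* are the assertions of the anchor that mention $b$, with $v$ substituted for $b$. A normal assignment satisfies them exactly when it gives $v$ the value $b$. Indeed, any other value would yield a noninjective endomorphism of $\mathcal B$.

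For a port $p$, list the pins of $p(j)$ to $x(j)$, over all $j\in J$, as $c_1,\dots,c_m$. Let $\Omega_l$ be the set of values in $\Omega$ that satisfy $c_1,\dots,c_l$. Then $\Omega_0=\Omega$ and $\Omega_m=\{x\}$. Hence there are $l$ and $f^*$ such that

$$x\in\Omega_l\subseteq\Omega_{\rm on},\qquad f^*\in\Omega_{l-1}\setminus\Omega_{\rm on}.\tag{1}$$

Let $\mathcal A_\varphi$ be $N_\varphi$ together with $c_1,\dots,c_{l-1}$ at each port $p_i$. Let $\alpha_i$ be $c_l$ at $p_i$. We use the same names for the anchor and the ports for all $\varphi$, so $\alpha_i$ does not depend on $\varphi$.

Suppose that $\varphi(I)$ is false. Give $p_i$ the value $x$ for $i\in I$ and the value $f^*$ otherwise, and extend to a normal solution. It satisfies $\alpha_i$ exactly for $i\in I$. By Proposition 3.1(3), this gives a model in which $q$ and all remaining $\alpha_j$ are false.

Conversely, suppose that $q$ is not entailed. Then $\mathcal A_\varphi\cup\{\alpha_i\mid i\in I\}$ maps to a template. Because of the anchor, that template is $\mathcal B$, and the map is an automorphism on the anchor. Composing with the inverse automorphism makes it normal. By (1), every port with index in $I$ has its value in $\Omega_{\rm on}$. Proposition 3.2 and monotonicity imply that $\varphi(I)$ is false.

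**Universality for Horn schemas.** Let $\mathcal B$ be a template of $q$ whose reduced template $\mathbb B$ is not modular. Form the networks $N_\varphi$ over $\mathbb B$.

Each network is satisfiable, since $\varphi(\emptyset)$ is false. Every relation prescribes the sorts of its arguments. After discarding unconstrained variables, we may therefore regard the network as sorted.

Let $J_0\subseteq J$ be the set of pairs whose two members have the same sort. For $j\in J_0$, the variable $p_i(j)$ has that sort. For $j\notin J_0$, the corresponding element of each gate has coordinates of two different sorts, so it occurs in no constraint. Such a variable can be given any value when we apply Proposition 3.2.

At a port $p$, attach the sorted tree $\tau_{x(j)}$ to $p(j)$ for each $j\in J_0$. List all optional constraints of these trees as $c_1,\dots,c_m$. Let $\Omega_l$ be the set of $f\in\Omega$ that extend, within $\mathbb B$, to a solution of the fixed parts together with $c_1,\dots,c_l$. Lemma A.2 gives $\Omega_0=\Omega$ and $x\in\Omega_m$.

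We claim that $\Omega_m\subseteq\Omega_{\rm on}$. Suppose instead that $f\in\Omega_m\setminus\Omega_{\rm on}$. Take $N_{z_1\wedge z_2}$, attach the complete trees at both ports, and attach the complete tree $\tau_b$ at each anchor variable $b$. This instance has normal solutions with port values $(f,x)$ and $(x,f)$.

Consider its greatest solution in $\mathcal B^\natural$, given by Lemma A.1. At $p_i(j)$, for $j\in J_0$, the second component contains that of $x(j)$, because one of the two solutions has the value $x(j)$ there. It is also contained in that of $x(j)$, by Lemma A.2(1). So the value is $x(j)$. Likewise, the value at each anchor variable $b$ is $b$.

Retract this solution to $\mathbb B$, and give each discarded variable $p_i(j)$ the value $x(j)$. We obtain a normal solution of $N_{z_1\wedge z_2}$ with both ports equal to $x$. This contradicts Proposition 3.2 and proves the claim.

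We can therefore choose $l$ and $f^*$ as in (1). Let $\mathcal C_I$ consist of $N_\varphi$, the fixed parts and $c_1,\dots,c_{l-1}$ at every port, and $c_l$ at the ports indexed by $I$. As in the full case, $\mathcal C_I$ is satisfiable in $\mathbb B$ exactly when $\varphi(I)$ is false. In that case it has a solution violating $c_l$ at every other port.

Let $\mathcal A_\varphi$ be $\mathcal C_\emptyset^*$ together with a fresh copy of $\mathcal B$. Let $\alpha_i$ be the assertion underlying $c_l$ at $p_i$. Its predicate is in $\Sigma_0$, because $c_l$ is optional.

If $\varphi(I)$ is false, Lemma A.1 turns the solution just described into an interpretation of the ABox in $\mathfrak M^+$. It satisfies $\alpha_i$ exactly for $i\in I$, and it falsifies $q$.

Conversely, if $q$ is not entailed, the copy of $\mathcal B$ forces a homomorphism to the template $\mathcal B$. By Lemma A.1, $\mathcal C_I$ is satisfiable, so $\varphi(I)$ is false.

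In both constructions, each attached piece has constant size. Thus $\mathcal A_\varphi$ has $O(|\varphi|+k)$ assertions and is computable in polynomial time. ∎

### Theorem 3.1

*Proof.* Compute the test structures and check whether each is modular. If all are, Proposition 3.2(1) and Theorem 3.2 show that the schema is summarizable. Otherwise Theorem 3.2 shows that it is universal.

It remains to show that the cases exclude each other. For $k\ge2$, put $N=\binom{k}{\lfloor k/2\rfloor}$. Each nonempty family of $\lfloor k/2\rfloor$-element sets is the family of minimal true sets of a monotone formula. A universal schema thus realizes at least $2^N-1$ different entailment relations on $q,\alpha_1,\dots,\alpha_k$. For large $k$, strings of length $k^{O(1)}$ cannot distinguish them. ∎

### Theorems 4.1 and 5.1

*Proof.* **Upper bounds.** Summarize the $\Sigma_0$-assertions of $\mathcal P$. Auxiliary atoms do not affect the entailment of these assertions. An auxiliary atom is itself entailed only if it is assumed or the theory is inconsistent. Thus the summary answers all entailment tests.

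Computing $\Gamma(M)$ takes polynomially many tests, which proves Theorem 4.1(1).

With the summary built in, the model-set check is a Boolean circuit of size $|\mathcal P|^{O(1)}$, constructible in polynomial time. A normal program can guess $M$, evaluate the circuit by stratified rules, and reject if the output is false. This proves Theorem 5.1(1).

**A rule base for the lower bounds.** By Theorem 3.1, a schema that is not summarizable is universal. Take auxiliary atoms $\beta_1,\dots,\beta_k$ and $u$. Let $\mathcal P_k$ contain

$$\mathbf K\alpha_i\leftarrow\mathbf{not}\,\beta_i,\qquad\mathbf K\beta_i\leftarrow\mathbf{not}\,\alpha_i\qquad(1\le i\le k),$$

and, if $q\ne\bot$, the rule $\mathbf K u\leftarrow\mathbf K q,\mathbf{not}\,u$. Put

$$M_I=\{\alpha_i\mid i\in I\}\cup\{\beta_i\mid i\notin I\}.$$

The model sets of $(\mathcal T\cup\mathcal A_\varphi,\mathcal P_k)$ are exactly the sets $M_I$ with $\varphi(I)$ false. Indeed, a model set cannot contain $u$, and hence cannot entail $q$. It contains $\beta_i$ exactly when it omits $\alpha_i$. So it is some $M_I$ with $\varphi(I)$ false. Conversely, for such an $I$, Definition 3.2 gives consistency and $\Gamma(M_I)=M_I$.

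**Theorem 5.1(2).** As in the proof of Theorem 3.1, there are at least $2^N-1$ different families of model sets. Some encoding therefore has at least $N-1$ bits.

**Theorem 5.1(3).** Let $\psi$ be a CNF formula on $n$ variables, with at least one clause and no empty clause. Associate $z_i$ and $z_{n+i}$ with the two literals of its $i$-th variable. Let $\varphi$ say that, for some clause, the complements of all its literals are selected.

Add to $\mathcal P_{2n}$ the rules

$$\mathbf K u\leftarrow\mathbf K\beta_i,\mathbf K\beta_{n+i},\mathbf{not}\,u\qquad(1\le i\le n).$$

They require at least one literal of each variable to be selected. By monotonicity, the knowledge base has a model exactly when $\psi$ is satisfiable. It has $O(n)$ rules of bounded length.

The reduction in question would thus compress $d$-SAT to $O(n^c)$ bits, with $c$ independent of $d$. Dell and van Melkebeek (2014) proved that, for $d\ge3$ and $\varepsilon>0$, a polynomial-time reduction of $d$-SAT to $O(n^{d-\varepsilon})$-bit instances of any problem implies $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Take $d>c+2$.

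**Theorem 4.1(2).** We use the splitting method of Williams (2005). Suppose that such an algorithm exists, with $0<\varepsilon<1$. Choose $c\ge1$ so that constructing and preprocessing $(\mathcal T\cup\mathcal A_\varphi,\mathcal P_k)$ takes time $O((|\varphi|+k)^c)$. Put $\theta=1/(2c)$.

Let $\psi$ be a $d$-CNF formula with $n$ variables and $k=O(n^d)$ distinct clauses. Split its variables into a set $Y$ of size $\lfloor\theta n\rfloor$ and the remaining set $Z$. For each assignment $\sigma$ to $Y$, let $C_\sigma$ index the clauses that $\sigma$ does not satisfy. If some $C_\sigma$ is empty, accept. Otherwise put

$$\varphi=\bigvee_\sigma\ \bigwedge_{i\in C_\sigma}z_i .$$

Then $\mathcal A_\varphi$ has $O(k2^{\theta n})$ assertions, and preprocessing takes time $2^{n/2}n^{O(1)}$.

For each assignment to $Z$, let $I$ index the clauses that it satisfies. The assignment extends to a satisfying assignment of $\psi$ exactly when $\varphi(I)$ is true, that is, when $M_I$ is not a model set. Performing all these checks takes time

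$$2^{(1-\theta)n}\,2^{\theta(1-\varepsilon)n}\,n^{O(1)}=2^{(1-\theta\varepsilon)n}\,n^{O(1)}.$$

The saving in the exponent is independent of $d$, which contradicts SETH. ∎
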